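# Gaussianization in Any Dimension: Risk Transfer for Well-Conditioned Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Coordinatewise Gaussianization is meant to let methods designed for normal data run on data with unknown margins. In high dimensions, agreement with the Gaussian oracle has been proved for particular statistics, under limits such as $\log p=o(n)$. We prove a transfer theorem for arbitrary estimators, with no condition on $p$. The model is the Gaussian copula with eigenvalues in a fixed interval $[1/M,M]$. The loss must have an affine structure and quadratic curvature, as the Frobenius and Stein losses do.

Every scale-invariant estimator for $n$ Gaussian observations has a randomized rank-based counterpart that uses $n+o(n)$ observations. At each parameter value, its risk is at most $1+o(1)$ times the Gaussian risk, plus a polynomially small multiple of the Frobenius risk of a pilot estimator. For Frobenius or Stein loss on any star-shaped class, the remainder is negligible in the minimax sense: $n+o(n)$ ranked observations attain the $n$-sample Gaussian minimax risk with unknown variances, including its constant. A similar comparison holds for Shannon information under every prior. Some restriction on the loss is necessary, since there is a decision problem that the oracle solves with $n$ observations and ranks cannot solve with $cn\log\log n$.

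**KEYWORDS:** Aggregation; Gaussian copula; Knothe map; Minimax risk; Normal score transformation.

## 1. Introduction

Let $X$ be an $n\times p$ data matrix with independent, identically distributed rows and continuous margins $F_1,\dots,F_p$. An oracle who knew the margins could analyze $Z_{ij}=\Phi^{-1}\{F_j(X_{ij})\}$. The normal score transformation imitates $Z$ using only the array $R$ of within-column ranks. In the Gaussian copula, or nonparanormal, model (Liu, Lafferty, and Wasserman 2009), the rows of $Z$ are $N(0,\Sigma)$ for a correlation matrix $\Sigma$. The basic question is how much accuracy is lost by having $R$ in place of $Z$.

For fixed $p$, nothing is lost to first order relative to Gaussian data with unknown variances (Klaassen and Wellner 1997; Hoff, Niu, and Wellner 2014; Segers, van den Akker, and Werker 2014). For large $p$, Liu et al. (2012) and Xue and Zou (2012) recovered the Gaussian rates of several graphical model estimators. Mai, He, and Zou (2022) proved that normal scores approximate $Z$ uniformly over columns when $\log p=o(n/\log n)$. They offered this as a justification for Gaussianizing before any downstream method that would benefit from the oracle data. More recently, Zhao (2026) placed the normal score correlation matrix within $O\{(\log p+\log\log n)/n\}$ of the oracle's in maximum norm. Karamikabir and Arashi (2026) obtained agreement in operator norm for $p=O(n)$, and an optimal rotation-equivariant shrinkage estimator.

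These high-dimensional results show that one statistic is close to its oracle version in one norm. They transfer the guarantees of methods that are stable in that norm. They do not cover an arbitrary estimator, such as a Bayes rule or an exactly minimax rule whose form is unknown.

We take a different route. We Gaussianize at random, run the given method on the result, and use a few held-out observations to reweight the possible outputs. For matrices with eigenvalues in $[1/M,M]$, this gives the following results, all with constants free of $p$.

- **Information loss.** Suppose the latent data are imputed from the ranks under a working matrix $\Gamma$. Up to column scales, the imputation is within Kullback–Leibler divergence $Cn^{1-\gamma}\|\Gamma-\Sigma\|_F^2$ of the oracle data, for some $\gamma>0$ (Theorem 1).
- **Arbitrary estimators.** For losses satisfying Condition (C1), the risk of any scale-invariant method transfers to ranks at every $\Sigma$, with leading constant one and an explicit remainder (Theorems 3 and 4). Neither stability nor consistency is assumed.
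- **Minimax risk with its constant.** For Frobenius and Stein losses on star-shaped classes, passing from unknown variances to unknown margins costs a factor $1+O(n^{-c})$ in risk and in sample size (Theorem 5). This covers sparse, bandable, Toeplitz and factor structures, and sparse graphical models.
- **Shannon information.** Under every prior, ranks of $n+o(n)$ observations carry at least a fraction $1-o(1)$ of the information in $n$ scale-normalized Gaussian observations (Theorem 6).
- **A limit.** No such transfer holds for all losses, even when $p$ is polynomial in $n$ (Theorem 2). In particular, the results above cannot be obtained by reproducing the oracle data in total variation.

Section 2 gives the divergence bound, Section 3 the limits of transfer, and Section 4 the statistical consequences. Complete proofs follow the discussion.

## 2. The Information Lost by Gaussianization

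### 2.1. The Guided Transformation

Fix $M>1$. Let $\mathcal C=\mathcal C_p(M)$ be the convex set of $p\times p$ correlation matrices with eigenvalues in $[1/M,M]$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product. The $j$th column of $Z$ is $Z_j$, and $L_n=\log\log(n+16)$.

Positive constants $c,C$ may change between occurrences. They depend only on $M$ and on the constants in Conditions (C1) and (C2) below. We often use
$$
\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\Gamma)\}\asymp\|\Sigma-\Gamma\|_F^2,\qquad \Sigma,\Gamma\in\mathcal C. \tag{1}
$$

For positive definite $\Gamma$, let $\nu_\Gamma^R$ be the law of a matrix with $n$ independent $N(0,\Gamma)$ rows, conditioned to have ranks $R$. We call a draw from $\nu_\Gamma^R$ a *Gaussianization with guide $\Gamma$*. For $\Gamma=I$ it fills each column with fresh normal order statistics, which are the random normal scores of Bell and Doksum (1965). For general $\Gamma$ it is the imputation underlying the sampler of Hoff (2007).

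Let $u(z)$ be the matrix $z$ with its columns scaled to unit length, and let $\bar\nu_\Gamma^R$ be the image of $\nu_\Gamma^R$ under $u$. A method, possibly randomized, is *scale invariant* if it depends on $z$ only through $u(z)$. Every function of the sample correlation matrix is scale invariant.

### 2.2. A Bound That Is Free of the Dimension

Given the ranks, the oracle data have law $\nu_\Sigma^R$. Our first theorem measures the cost of using the wrong guide.

**Theorem 1.** There is $\gamma=\gamma(M)\in(0,1)$ such that, for all $n,p\ge1$ and $\Sigma,\Gamma\in\mathcal C$,
$$
E_\Sigma\,\mathrm{KL}(\bar\nu_\Sigma^R\,\|\,\bar\nu_\Gamma^R)\le Cn^{1-\gamma}\|\Sigma-\Gamma\|_F^2. \tag{2}
$$
For the identity guide, no normalization is needed:
$$
E_\Sigma\,\mathrm{KL}(\nu_\Sigma^R\,\|\,\nu_I^R)\le CL_n\|\Sigma-I\|_F^2. \tag{3}
$$

*Sketch of proof.* Written in terms of the gaps between order statistics, both conditional laws are log-concave on a product of lines and half-lines. We couple them by the Knothe map, and use a Hardy inequality to control how far each gap moves. The resulting bound is a sum of one-column expectations. It is small when the difference of the two scores in column $j$ is uncorrelated with $Z_j$.

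That orthogonality is automatic for $\Gamma=I$. For other guides it requires rescaling the columns. We stop the rescaling iteration after $O(\log n)$ steps, which keeps every scale under control however large $p$ is. □

**Remark 1.** By (1), the unconditioned samples are at divergence of order $n\|\Sigma-\Gamma\|_F^2$. Thus (2) gains a factor $n^{-\gamma}$ for every pair of matrices. The right side of (2) may still be very large, and we never need it to be small.

## 3. Applicability of Gaussianization

Two obstacles determine what a general transfer theorem can say.

The first is classical. An oracle who knows the margins knows the variances, and these are informative. For $p=2$ and correlation $\rho$, that oracle attains asymptotic variance $(1-\rho^2)^2/(1+\rho^2)$, whereas the bound for unknown margins is $(1-\rho^2)^2$ (Klaassen and Wellner 1997). Our main benchmark is therefore the scale-invariant oracle.

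The second obstacle appears only in high dimensions, and it affects that benchmark too.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. For each large $n$ there are a dimension $p\le n^{41}$, a prior on $\mathcal C_p(M)$, and a decision problem with 0–1 loss such that, as $n\to\infty$:

1. a scale-invariant method using $n$ oracle observations has Bayes risk tending to $0$;
2. the smallest Bayes risk among methods using the ranks of $\lfloor c_0n\log\log n\rfloor$ observations tends to $1$.

Under this prior, each variable is correlated with at most one other variable.

The example lies well inside the range $\log p=o(n/\log n)$. Uniform convergence of normal scores therefore does not justify every downstream analysis, and no other rank-based transformation can do so. In the next section we leave the method arbitrary and restrict the loss.

## 4. Statistical Learning after Gaussianization

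### 4.1. Estimation with an Arbitrary Method

#### 4.1.1. Model

Let $\Sigma\in\Theta\subset\mathcal C$. Actions $a$ lie in a standard Borel space. The loss $\ell(a,\Sigma)$ is nonnegative, measurable and bounded, with a bound that may depend on $p$. We assume:

**(C1)** There are measurable symmetric matrices $A(a)$ and functions $b_1,b_2$ with
$$
\ell(a,\Sigma)=\langle A(a),\Sigma\rangle+b_1(a)+b_2(\Sigma).
$$
There is also a constant $B$ such that each $\Sigma\in\Theta$ has a symmetric matrix $A_\Sigma$ satisfying, for all $a$,
$$
\|A(a)-A_\Sigma\|\le B,\qquad \|A(a)-A_\Sigma\|_F^2\le B\,\ell(a,\Sigma).
$$

The following losses satisfy (C1). Here $\Omega=\Sigma^{-1}$.

| Loss | $\ell(a,\Sigma)$ | $A(a)$ | $A_\Sigma$ |
|---|---|---|---|
| Frobenius | $\lVert a-\Sigma\rVert_F^2$ | $-2a$ | $-2\Sigma$ |
| Stein | $\operatorname{tr}(a\Sigma)-\log\det(a\Sigma)-p$ | $a$ | $\Omega$ |
| D-trace | $\operatorname{tr}\{(a-\Omega)\Sigma(a-\Omega)\}$ | $a^2$ | $\Omega^2$ |
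| Principal subspace | $\langle\Pi_\Sigma-a,\Sigma\rangle$ | $-a$ | $-\Pi_\Sigma$ |

For Frobenius loss we take $a\in\mathcal C$, which costs nothing because projection onto $\mathcal C$ cannot increase the loss. For the Stein and D-trace losses, $a$ is a precision estimate with eigenvalues in $[1/M,M]$. In the last row, $a$ is an orthogonal projection of the same rank as the leading eigenprojection $\Pi_\Sigma$, and the eigengap is bounded below on $\Theta$.

#### 4.1.2. Method

Let $\hat a$ be any method for $n$ Gaussian observations, and let $\Gamma\in\mathcal C$ be a guide. Set aside $2m$ further rows and split them into pairs. Let $s_1,\dots,s_m\in\{\pm1\}^p$ be the signs of the within-pair differences. They are functions of the ranks, and
$$
Es_is_i^{\mathsf T}=\tau(\Sigma):=(2/\pi)\arcsin(\Sigma)\quad\text{(entrywise)}.
$$

For $k\le m$, form $\lfloor m/k\rfloor$ disjoint groups of $k$ sign vectors. Let $w$ denote the entrywise product within a group, and let $\hat\tau_k$ be the average of $ww^{\mathsf T}$ over the groups. Then $E\hat\tau_k=\tau(\Sigma)^{\circ k}$. Writing $\sin(\pi x/2)=\sum_{k\ge1}\alpha_kx^k$, define
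$$
\widehat W=\sum_{k\le m}\alpha_k\hat\tau_k+\sum_{k>m}\alpha_k\tau(\Gamma)^{\circ k}.
$$

Let $Q$ be the law of $\hat a(Y)$ when $Y\sim\nu_\Gamma^R$, where $R$ contains the ranks within the first $n$ rows. Our estimator $\tilde a$ is one draw from
$$
\widehat Q(da)\ \propto\ \exp\big[-\lambda\{\langle A(a),\widehat W\rangle+b_1(a)\}\big]\,Q(da). \tag{4}
$$
This is exponential weighting (Catoni 2004; Dalalyan and Tsybakov 2008). Its prior comes from running $\hat a$ on Gaussianizations of the same ranks.

#### 4.1.3. Theories

**Theorem 3.** Assume (C1). Let $n,m,p\ge1$, $0<\eta\le1$, and $\lambda=c\eta m$ for a sufficiently small constant $c$. The following hold for every $\Sigma\in\Theta$.

1. If $\hat a$ is scale invariant and the guide $\Gamma\in\mathcal C$ is independent of the $n+2m$ rows, then
$$
E\ell(\tilde a,\Sigma)\le(1+\eta)E\ell\{\hat a(Z),\Sigma\}+\frac{Cn^{1-\gamma}}{\eta m}E\|\Gamma-\Sigma\|_F^2. \tag{5}
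$$
2. If $\hat a$ is arbitrary and $\Gamma=I$, then
$$
E\ell(\tilde a,\Sigma)\le(1+\eta)E\ell\{\hat a(Z),\Sigma\}+\frac{CL_n}{\eta m}\|\Sigma-I\|_F^2. \tag{6}
$$

Inequality (6) concerns the oracle who knows the margins completely. Since $\|\Sigma-I\|_F^2\le Mp$, even this oracle is matched to first order, with $m=o(n)$, whenever its risk per variable is of larger order than $L_n/n$.

The guide in (5) can be made as accurate, up to constants, as any Gaussian estimator. This gives a bound in which only Gaussian risks appear.

**Theorem 4.** Assume (C1), and let $n,m,p\ge1$ and $0<\eta\le1$. Let $\hat a$ be any scale-invariant method for $n$ oracle observations. Let $r_m(\Sigma)$ be the Frobenius risk of any estimator of $\Sigma$ from $m$ oracle observations. There is a procedure $\tilde a$, based on the ranks of at most $n+Cm$ observations, such that for all $\Sigma\in\Theta$,
$$
E\ell(\tilde a,\Sigma)\le(1+\eta)E\ell\{\hat a(Z),\Sigma\}+\frac{Cn^{1-\gamma}}{\eta m}\Big\{r_m(\Sigma)+\frac1m\Big\}. \tag{7}
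$$

**Remark 2.** With
$$
m=\lceil n^{1-\gamma/4}\rceil,\qquad\eta=n^{-\gamma/4}, \tag{8}
$$
the coefficient of the last term in (5) and (7) is $O(n^{-\gamma/2})$. One procedure satisfies (7) at all parameter values. Any adaptivity of $\hat a$ is therefore inherited wherever that term is of smaller order than the risk of $\hat a$.

We now turn to minimax risks over $\Theta$. Let $\mathfrak R_n^{\rm G}$ be the minimax risk for $n$ centered Gaussian observations with unknown variances. Let $\mathfrak R_n^{\rm NP}$ be the minimax risk when the continuous margins are arbitrary and unknown. Both infima run over all randomized procedures, so $\mathfrak R_n^{\rm G}\le\mathfrak R_n^{\rm NP}$.

**(C2)** $\Theta=\phi(\mathcal S)$, where $\mathcal S$ is a star-shaped subset of a Euclidean space and, for a constant $\kappa$ and all $x,y\in\mathcal S$,
$$
\kappa^{-1}|x-y|\le\|\phi(x)-\phi(y)\|_F\le\kappa|x-y|.
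$$

**Theorem 5.** Let $n,p\ge1$, $\Theta\subset\mathcal C$, and $N=n+\lceil Cn^{1-\gamma/4}\rceil$.

1. Under (C2), for the Frobenius, Stein or D-trace loss,
$$
\mathfrak R_N^{\rm G}\le\mathfrak R_N^{\rm NP}\le(1+Cn^{-\gamma/4})\,\mathfrak R_n^{\rm G}. \tag{9}
$$
2. For Frobenius loss and an arbitrary class $\Theta$, with diameter measured in Frobenius norm,
$$
\mathfrak R_N^{\rm NP}\le\mathfrak R_n^{\rm G}+Cn^{-\gamma/4}\operatorname{diam}^2(\Theta).
$$

**Remark 3.** The row-sparse, bandable, Toeplitz and diagonal-plus-low-rank members of $\mathcal C$ form classes that are star-shaped about $I$. So does $\mathcal C$ itself. For these classes, (C2) holds with $\phi$ the identity.

For graphs of degree at most $d$, let $\mathcal S$ consist of the matrices in $\mathcal C_p(\sqrt M)$ with at most $d$ nonzero off-diagonal entries per row. Let $\phi(S)$ be $S^{-1}$ rescaled to unit diagonal. This map sends $\mathcal C_p(\sqrt M)$ into $\mathcal C_p(M)$, is its own inverse, and is Lipschitz on $\mathcal C_p(M)$ with a constant depending only on $M$. Hence (9) holds uniformly in $d$ and $p$. In none of these examples do we need to know the value of $\mathfrak R_n^{\rm G}$.

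### 4.2. Bayesian Learning: Shannon Information

Let $\Sigma$ have a prior on $\mathcal C$. Let $R_N$ be the ranks of $N$ observations, and let $U_n=u(Z)$ be the normalized oracle data from $n$ observations. Since $R_n$ is a function of $U_n$, the mutual informations satisfy $I(\Sigma;R_n)\le I(\Sigma;U_n)$. The converse nearly holds.

**Theorem 6.** For all $n,m,p\ge1$ and every prior on $\mathcal C$,
$$
I(\Sigma;U_n)\le\Big(1+\frac{Cn^{1-\gamma}}m\Big)\,I(\Sigma;R_{n+2m}).
$$

There is no additive remainder. Taking $m=\lceil n^{1-\gamma/2}\rceil$ makes the relative costs in information and in sample size both $O(n^{-\gamma/2})$.

## 5. Discussion

For well-conditioned Gaussian copulas and the losses in (C1), the dimension places no limit on the transfer of Gaussian risk to ranks. The imputed sample need not resemble the oracle sample. It is enough that the information missing from the ranks is small compared with that in $o(n)$ further observations.

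The results have clear limits. They concern the randomized procedure (4), and make no claim for a single pass of deterministic normal scores. We do not claim that (4), or the guides constructed below, can be computed efficiently. The exponent $\gamma$ is not optimized. Operator norm loss and graph selection loss are outside (C1). Finally, the counterexample in Theorem 2 has many acceptable actions for each parameter. It remains open whether every consistent Gaussian *test* has a rank-based counterpart when $\log p=o(n)$.

## Supplementary Materials: Proofs

### S1. Proof of Theorem 1

Lemma S3 follows the transport approach to entropy inequalities of Cordero-Erausquin (2002). Pairing the Knothe map with one-dimensional inequalities for its conditional laws is an idea of Cordero-Erausquin and Gozlan (2017). For $1\le l<n$, put $l_*=\min(l,n-l)$.

**Lemma S1.** For $n\ge100$, the gap between the $l$th and $(l+1)$th order statistics of $n$ independent standard normals has $L^{12}$ norm at most $C/\{l_*\sqrt{\log(en/l_*)}\}$.

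*Proof.* By symmetry, assume $k=n-l\le n/2$. Let $t$ be the $l$th order statistic. The hazard $h=\Phi'/(1-\Phi)$ is increasing and satisfies $h(x)\ge\max\{x,c\Phi(x)\}$. Given $t$, the gap exceeds $s$ with probability at most $e^{-kh(t)s}$. Its twelfth moment is therefore at most $Ck^{-12}Eh(t)^{-12}$.

Put $L=\log(en/k)$. Since $\Phi(t)\sim\mathrm{Beta}(l,k+1)$ and $l\ge n/2\ge50$, we have $E\Phi(t)^{-24}\le C$. Markov's inequality gives
$$
\Pr(t\le\sqrt L/2)\le\frac{(k+1)/(n+1)}{1-\Phi(\sqrt L/2)}\le Ce^{-L/2}.
$$
By Cauchy–Schwarz, $Eh(t)^{-12}\le CL^{-6}+Ce^{-L/4}\le CL^{-6}$. □

Let $\chi(s)=\min(s^2,|s|)$ and $\omega(s)=s-\log(1+s)$. We use three elementary inequalities:
$$
\chi(s)\le4\omega(s)\ \ (s>-1),\qquad \min(1,|s|)\,|s'|\le\chi(s)+\chi(s'),\qquad |as|\le a^2+\chi(s)\ \ (|a|\le1). \tag{10}
$$

**Lemma S2.** Let $f=e^{-\psi}$ be a smooth density on $[0,\infty)$ with $0\le\psi''\le\beta$ and mean $\bar x\le1/(2\sqrt\beta)$. If $v$ is $C^1$, $v(0)=0$ and $\int|v|f<\infty$, then
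$$
\int\chi\{v/(8\bar x)\}f\le\int\chi(v')f.
$$

*Proof.* A density on the half-line has mean at least $1/(2\max f)$. Hence $\max f\ge1/(2\bar x)\ge\sqrt\beta$. An interior maximum would give
$$
1\ge(\max f)\int_0^\infty e^{-\beta s^2/2}\,ds\ge\sqrt{\pi/2},
$$
which is false. Thus $f(0)\ge1/(2\bar x)$. A log-concave density has nondecreasing hazard, so $\int_x^\infty f\le2\bar xf(x)$ for all $x\ge0$.

Put $y=v/(8\bar x)$. Fubini's theorem and (10) give
$$
\int\chi(y)f\le2\bar x\int|\chi'(y)y'|f\le\tfrac12\int\min(1,|y|)|v'|f\le\tfrac12\int\{\chi(y)+\chi(v')\}f.
$$
The left side is finite, so we may rearrange. □

**Lemma S3.** Let $n\ge100$, $K\ge1$, $\Sigma,\Gamma\in\mathcal C$, and $D=\operatorname{diag}(d)$ with $d\in[1/K,K]^p$. Put $F=D\Gamma^{-1}-\Sigma^{-1}D^{-1}$ and $g_j=(\Sigma F)_{jj}$. Then
$$
E_\Sigma\,\mathrm{KL}(\nu_{D\Sigma D}^R\,\|\,\nu_\Gamma^R)\le Cn|g|^2+CK^{12}L_n\|F\|_F^2.
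$$

*Proof.* Let $Y=ZD$, whose law given $R$ is $\nu_{D\Sigma D}^R$. On the cone of matrices with ranks $R$, the two laws have densities proportional to $e^{-\Psi}$ and $e^{-\widetilde\Psi}$, where
$$
\Psi(y)=\tfrac12\operatorname{tr}\{y(D\Sigma D)^{-1}y^{\mathsf T}\},\qquad\widetilde\Psi(y)=\tfrac12\operatorname{tr}(y\Gamma^{-1}y^{\mathsf T}).
$$

*Step 1: coordinates.* Fix $R$. Describe column $j$ by its mean and its successive gaps $x_{j1},\dots,x_{j,n-1}$. This maps the cone linearly onto $\{\mathbb R\times(0,\infty)^{n-1}\}^p$. List the $np$ coordinates in any order as $x_1,x_2,\dots$.

Let $e^{-\psi_k}$ be the density of $x_k$ given the earlier coordinates, under $\nu^R_{D\Sigma D}$. It is smooth and positive, and log-concave by Prékopa's theorem. Because the domain is a product, differentiation under the integral gives
$$
\psi_k'=E(\partial_k\Psi\mid R,x_1,\dots,x_k),\qquad\psi_k''\le\partial_k^2\Psi.
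$$
A unit change in $x_{jl}$ moves column $j$ by a vector of squared length $l(n-l)/n$. For that coordinate, therefore, $\psi_k''\le\beta_l:=MK^2l_*$.

*Step 2: an entropy identity.* Let $x\mapsto x+v(x)$ be the Knothe map from the first law to the second. Its $k$th component depends only on $x_1,\dots,x_k$. As a function of $x_k$, it is the increasing map between the corresponding conditional laws. Thus $v_k':=\partial_kv_k>-1$, and for a gap coordinate $v_k$ vanishes at $x_k=0$. Let $V$ be the displacement $v$ written as an $n\times p$ matrix.

Integration by parts in $x_k$ gives
$$
E(v_k'\mid R)=E(v_k\psi_k'\mid R)=E(v_k\partial_k\Psi\mid R).
$$
To justify this, note that $v_k$ and $\psi_k'$ are square integrable. The boundary term is zero at $0$ and tends to zero along suitable sequences at infinity. The bound $v_k'>-1$ then permits monotone convergence. Summing over $k$ gives $E(\sum_kv_k'\mid R)=E\{\langle V,\nabla\Psi(Y)\rangle\mid R\}$.

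By the change of variables formula, the divergence given $R$ is
$$
E\Big\{\widetilde\Psi(Y)-\widetilde\Psi(Y+V)+\sum_k\log(1+v_k')\,\Big|\,R\Big\}.
$$
We have $\nabla\widetilde\Psi(Y)-\nabla\Psi(Y)=ZF$ and $\widetilde\Psi(V)\ge\|V\|_F^2/(2M)$. Expanding the quadratic and averaging over $R$ yields
$$
E\,\mathrm{KL}\le E\Big\{-\langle V,ZF\rangle-\frac{\|V\|_F^2}{2M}-\sum_k\omega(v_k')\Big\}. \tag{11}
$$

*Step 3: one column.* By Gaussian regression, $(ZF)_j=g_jZ_j+\zeta_j$, where $\zeta_j\sim N(0,\sigma_j^2I_n)$ is independent of $Z_j$. Moreover,
$$
\sigma_j\le CK,\qquad\sum_j\sigma_j^2\le M\|F\|_F^2.
$$
Let $\bar\zeta_j$ be the mean of the entries of $\zeta_j$. Let $S_{jl}$ be the sum of $\zeta_{ij}-\bar\zeta_j$ over the rows $i$ whose rank in column $j$ exceeds $l$. These rows are determined by $Z_j$, so $S_{jl}$ is centered normal with variance at most $\sigma_j^2l_*$. Summation by parts gives
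$$
\langle V_j,\zeta_j\rangle=\bar\zeta_j\sum_iV_{ij}+\sum_lS_{jl}v_{jl},\qquad\text{with}\quad\sum_lv_{jl}^2\le4|V_j|^2. \tag{12}
$$

Let $\bar x_{jl}$ be the mean of $x_{jl}$ given $R$ and the earlier coordinates. Define the event
$$
G_{jl}=\{\bar x_{jl}(\sqrt{\beta_l}+16|S_{jl}|)\le1/2\}.
$$
On $G_{jl}$, the last inequality in (10), with $a=32\bar x_{jl}S_{jl}$, gives
$$
|S_{jl}v_{jl}|\le256\,\bar x_{jl}^2S_{jl}^2+\tfrac14\chi\{v_{jl}/(8\bar x_{jl})\}.
$$
The event $G_{jl}$ is contained in $\{\bar x_{jl}\sqrt{\beta_l}\le1/2\}$, which is determined by $R$ and the earlier coordinates. Applying Lemma S2 conditionally on that event, and then (10),
$$
E(|S_{jl}v_{jl}|1_{G_{jl}})\le256\,E(\bar x_{jl}^2S_{jl}^2)+E\omega(v_{jl}').
$$

By (12), the remaining part of $\langle V_j,(ZF)_j\rangle$ is at most $|V_j|\xi_j$ in absolute value, where
$$
\xi_j=|g_j||Z_j|+\sqrt n\,|\bar\zeta_j|+2\Big(\sum_lS_{jl}^21_{G_{jl}^c}\Big)^{1/2}.
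$$
Since $|V_j|\xi_j-|V_j|^2/(2M)\le M\xi_j^2/2$ and $\omega\ge0$, inequality (11) becomes
$$
E\,\mathrm{KL}\le C\sum_j\Big\{ng_j^2+\sigma_j^2+\sum_lE(\bar x_{jl}^2S_{jl}^2)+\sum_lE(S_{jl}^21_{G_{jl}^c})\Big\}. \tag{13}
$$

*Step 4: moments.* Jensen's inequality and Lemma S1 bound the $L^{12}$ norm of $\bar x_{jl}$ by $CK/\{l_*\sqrt{\log(en/l_*)}\}$. By Cauchy–Schwarz,
$$
\sum_lE(\bar x_{jl}^2S_{jl}^2)\le CK^2\sigma_j^2\sum_{k\le n/2}\frac1{k\log(en/k)}\le CK^2\sigma_j^2L_n.
$$
In the same way,
$$
E(S_{jl}^21_{G_{jl}^c})\le2^6E\{S_{jl}^2\,\bar x_{jl}^6(\sqrt{\beta_l}+16|S_{jl}|)^6\}\le CK^{12}\sigma_j^2\,l_*^{-2},
$$
and $\sum_l l_*^{-2}\le C$. Substitution in (13) proves the lemma. □

The next lemma chooses the scales.

**Lemma S4.** Let $\Sigma,\Gamma\in\mathcal C$ and $\delta=\|\Sigma-\Gamma\|_F$. There is $K_0=K_0(M)>1$ such that, for every integer $k\ge1$, some $d\in[K_0^{-k},K_0^k]^p$ satisfies
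$$
|d-\mathbf 1|\le C\delta,\qquad|g|\le C(1-M^{-2})^k\delta,
$$
with $g$ as in Lemma S3.

*Proof.* Put $H=\Gamma^{-1}\circ\Sigma$, so that $g_j=(Hd)_j-1/d_j$. The Schur product theorem gives $M^{-1}I\preceq H\preceq MI$. By Cauchy–Schwarz, the absolute row sums of $H$ are at most $M^2$. The vector $H\mathbf 1-\mathbf 1$ is the diagonal of $\Gamma^{-1}(\Sigma-\Gamma)$, so its length is at most $M\delta$.

Let $P(y)=\{y+(y^2+4/M)^{1/2}\}/2$, the positive solution $x$ of $x-1/(Mx)=y$. The function $P$ is 1-Lipschitz, and
$$
P(y)\le|y|+1,\qquad1/P(y)=MP(-y)\le M(|y|+1).
$$
Applying $P$ coordinatewise, define
$$
d^{(0)}=\mathbf 1,\qquad d^{(i+1)}=P\{(I-H/M)d^{(i)}\}.
$$
The row-sum bound and the two inequalities for $P$ give $d^{(k)}\in[K_0^{-k},K_0^k]^p$.

The iteration contracts Euclidean distances by the factor $1-M^{-2}$. Since $P(1-1/M)=1$, its first step has length at most $\delta$. Hence $|d^{(i+1)}-d^{(i)}|\le(1-M^{-2})^i\delta$, and $|d^{(k)}-\mathbf 1|\le M^2\delta$. Finally, for $d=d^{(k)}$, the equation defining $P$ gives $g=(H-MI)(d^{(k)}-d^{(k-1)})$. □

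*Proof of Theorem 1.* For $n<100$, both claims follow from (1), the chain rule and data processing. Let $n\ge100$.

For (3), apply Lemma S3 with $\Gamma=D=I$. Then $g_j=\Sigma_{jj}-1=0$ and $\|F\|_F\le M\|\Sigma-I\|_F$.

For (2), take $d$ from Lemma S4 and $K=K_0^k$. The decomposition
$$
F=(D-I)\Gamma^{-1}+(\Gamma^{-1}-\Sigma^{-1})+\Sigma^{-1}(I-D^{-1})
$$
shows that $\|F\|_F\le CK\delta$. Rescaling columns changes neither $R$ nor $u(Z)$, so $\bar\nu_{D\Sigma D}^R=\bar\nu_\Sigma^R$. By data processing and Lemma S3, the left side of (2) is at most
$$
C\delta^2\{n(1-M^{-2})^{2k}+K_0^{14k}L_n\}.
$$
Choose $k=\lceil\log n/(28\log K_0)\rceil$. The first term in braces is at most $n^{1-c}$, and the second is $O(\sqrt nL_n)$. □

### S2. Concentration of the Sign Statistics

A random vector $w$ has *convex concentration with constant $K$* if
$$
\Pr\{|f(w)-Ef(w)|\ge t\}\le2e^{-t^2/K^2}
$$
for all $t>0$ and all convex 1-Lipschitz $f$. Adamczak (2015, Theorem 2.3) proved that a centered vector with this property satisfies, for every matrix $A$,
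$$
\Pr\{|w^{\mathsf T}Aw-Ew^{\mathsf T}Aw|\ge t\}\le2\exp\Big[-c\min\Big\{\frac{t^2}{K^4\|A\|_F^2},\frac t{K^2\|A\|}\Big\}\Big]. \tag{14}
$$

**Lemma S5.** Let $\Sigma\in\mathcal C$, and compute $\hat\tau_k$ from $m\ge k$ sign vectors. If $A$ is symmetric and $\|A\|\le cm/k$, then
$$
\log E\exp\langle A,\hat\tau_k-\tau(\Sigma)^{\circ k}\rangle\le Ck\|A\|_F^2/m.
$$

*Proof.* We split off independent noise, as Barber and Kolar (2018) did for a single sign vector. In law, $s_i=\operatorname{sign}(\varepsilon_i+h_i)$, where $\varepsilon_i\sim N(0,I)$ and $h_i\sim N(0,M\Sigma-I)$ are all independent. Let $w=s_1\circ\dots\circ s_k$, and let $f$ be convex and 1-Lipschitz.

Given $h=(h_1,\dots,h_k)$, the coordinates of $w$ are independent and lie in $[-1,1]$. Such vectors have convex concentration with an absolute constant (Talagrand 1995). In particular, $\operatorname{var}\{f(w)\mid h\}\le C$.

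The derivative of $h\mapsto E\{f(w)\mid h\}$ in a unit direction $e$ is $\operatorname{cov}\{f(w),\langle e,\varepsilon\rangle\mid h\}$, which is at most $C$ in absolute value. Gaussian concentration therefore applies to this conditional mean. It follows that $w$ has convex concentration with a constant depending only on $M$.

The vector $w$ is centered. Integrating (14) gives $\log E\exp(w^{\mathsf T}Aw-Ew^{\mathsf T}Aw)\le C\|A\|_F^2$ for $\|A\|\le c$. Now average over the $\lfloor m/k\rfloor\ge m/(2k)$ independent groups. □

We also need two properties of $\tau$ on $\mathcal C$:
$$
\|\tau(\Sigma)-\tau(\Gamma)\|_F\asymp\|\Sigma-\Gamma\|_F,\qquad0\preceq\tau(\Sigma)\preceq MI. \tag{15}
$$
The first holds because off-diagonal entries have absolute value at most $1-1/M$. The second holds because $\tau(\Sigma)$ is a convex combination of the entrywise powers $\Sigma^{\circ k}$, $k\ge1$.

### S3. Proof of Theorem 3

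Condition on $\Gamma$ and $R$, and put $\delta=\|\Gamma-\Sigma\|_F$. Since $|\alpha_k|\le(\pi/2)^k/k!$,
$$
\|E\widehat W-\Sigma\|_F\le\sum_{k>m}k|\alpha_k|\,\|\tau(\Gamma)-\tau(\Sigma)\|_F\le Ce^{-m}\delta.
$$
Apply Hölder's inequality with weights $2^{-k}$, and then Lemma S5. Since $k2^k|\alpha_k|$ is bounded, for symmetric $A$ with $\|A\|\le cm$ we obtain
$$
\log Ee^{\langle A,\widehat W-\Sigma\rangle}\le\frac{C\|A\|_F^2}m\sum_kk2^k\alpha_k^2+Ce^{-m}\delta\|A\|_F\le\frac{C\|A\|_F^2}m+C\delta^2.
$$

Write $\ell(a)=\ell(a,\Sigma)$ and $e(a)=\langle A(a)-A_\Sigma,\widehat W-\Sigma\rangle$. By (C1) and the choice of $\lambda$,
$$
\log E\exp\{\pm\lambda e(a)\}\le\lambda\eta\,\ell(a)/4+C\delta^2. \tag{16}
$$

Let $Q^*$ be the law of $\hat a(Z)$ given $R$. The exponent in (4) differs from $-\lambda(\ell+e)$ by a term free of $a$. The Gibbs variational principle therefore gives
$$
\lambda\widehat Q(\ell+e)+\mathrm{KL}(\widehat Q\|Q)\le\lambda Q^*(\ell+e)+\mathrm{KL}(Q^*\|Q),
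$$
and also
$$
-\lambda\widehat Q(e+\eta\ell/4)-\mathrm{KL}(\widehat Q\|Q)\le\log Q\big(\exp\{-\lambda(e+\eta\ell/4)\}\big).
$$
Add these inequalities and average over $\widehat W$. By Jensen's inequality and (16),
$$
(1-\eta/4)\,E\widehat Q(\ell)\le(1+\eta/4)\,Q^*(\ell)+\{\mathrm{KL}(Q^*\|Q)+C\delta^2\}/\lambda.
$$

Now average over $R$ and $\Gamma$. The mean of $Q^*(\ell)$ is the oracle risk of $\hat a$. By data processing, the mean of $\mathrm{KL}(Q^*\|Q)$ over $R$ is bounded by (2) in part 1 and by (3) in part 2. Finally, $(1+\eta/4)/(1-\eta/4)\le1+\eta$. □

### S4. Proofs of Theorems 4 and 5

The guides come from the local entropy method of Le Cam (1973) and Birgé (1983).

**Lemma S6.** Let $\mathcal N\subset\mathcal C$ be finite and nonempty. Suppose that, for all $t_0\in\mathcal N$ and $x>0$,
$$
\#\{t\in\mathcal N:\|t-t_0\|_F\le x\}\le4e^{C_1mx^2}. \tag{17}
$$
There is an $\mathcal N$-valued estimator $\Gamma$, based on the ranks of at most $Cm$ rows, such that for all $\Sigma\in\mathcal C$,
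$$
E\|\Gamma-\Sigma\|_F^2\le C\{\operatorname{dist}^2(\Sigma,\mathcal N)+1/m\}.
$$
Here $C$ depends on $M$ and $C_1$.

*Proof.* Compute $\hat\tau_1$ from $q=C_2m$ sign vectors, and let $\Gamma$ minimize $\|\tau(t)-\hat\tau_1\|_F$ over $\mathcal N$. Let $t_0\in\mathcal N$ be closest to $\Sigma$. Put $x_0=C_3\|t_0-\Sigma\|_F+m^{-1/2}$, with $C_3$ large.

Fix $t$ with $\|t-t_0\|_F\ge x_0$, and let $A=\tau(t)-\tau(t_0)$. By (15), $\|A\|\le M$ and $\|\tau(\Sigma)-\tau(t_0)\|_F\le\|A\|_F/4$. If $\Gamma=t$, then $\|A\|_F^2\le2\langle A,\hat\tau_1-\tau(t_0)\rangle$, and so
$$
\langle A,\hat\tau_1-\tau(\Sigma)\rangle\ge\|A\|_F^2/4.
$$
By Lemma S5, this has probability at most $\exp(-cq\|t-t_0\|_F^2)$. For $x\ge x_0$ and a large integer $C_2$, summing over dyadic shells gives
$$
\Pr(\|\Gamma-t_0\|_F\ge x)\le\sum_{i\ge0}4\exp\{(4C_1m-cq)4^ix^2\}\le Ce^{-mx^2}.
$$
Integrating this tail proves the lemma. □

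We verify (17) through the following consequence of Fano's inequality and (1).

**(F)** Suppose that a set of matrices in $\mathcal C$ lies within distance $x$ of one of its members. If some rule based on $k$ oracle observations identifies each member with probability at least $1/2$, then the set has at most $4e^{Ckx^2}$ elements.

*Proof of Theorem 4.* Projecting onto $\mathcal C$, we may assume that $r_m$ is bounded. For each $\Sigma\in\mathcal C$, let $\mathcal B_\Sigma$ be the closed Frobenius ball about $\Sigma$ with radius $\epsilon(\Sigma)=\{2r_m(\Sigma)+1/m\}^{1/2}$.

Select balls one at a time. At each step, among the balls disjoint from those already selected, take one whose radius is at most twice the infimum. The process stops, because $\mathcal C$ is bounded and all radii are at least $m^{-1/2}$. Let $\mathcal N$ be the set of selected centers.

The first selected ball that meets $\mathcal B_\Sigma$ has radius at most $2\epsilon(\Sigma)$. Hence $\operatorname{dist}(\Sigma,\mathcal N)\le3\epsilon(\Sigma)$. Under $t\in\mathcal N$, the Gaussian estimator lies in $\mathcal B_t$ with probability at least $1/2$, by Markov's inequality. These balls are disjoint, so (F) gives (17).

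Lemma S6 now provides a guide with risk at most $C\{r_m(\Sigma)+1/m\}$. Compute it on fresh rows and apply (5). □

*Proof of Theorem 5.* We first show, by the Hunt–Stein argument, that scale-invariant methods approach $\mathfrak R_n^{\rm G}$. Given a method $\hat a$, consider $\hat a\{u(z)e^\Xi\}$, where $\Xi$ is diagonal with independent uniform entries on $[-T,T]$. The total variation distance between the laws of $u(Z)e^\Xi$ and $Ze^\Xi$ is at most $\sum_jE\big|\log|Z_j|\big|/(2T)$. This tends to zero as $T\to\infty$, uniformly in $\Sigma$. Since the loss is bounded, the claim follows.

Choose $m$ and $\eta$ by (8). For part 2, apply (5) with a fixed guide in $\Theta$, and use $\mathfrak R_n^{\rm G}\le\operatorname{diam}^2(\Theta)$.

For part 1, let $\mathfrak F_n$ be the Gaussian minimax risk under Frobenius loss. The Stein and D-trace losses are at least $c\|a^{-1}-\Sigma\|_F^2$, so $\mathfrak F_n\le C\mathfrak R_n^{\rm G}$ for all three losses. It suffices to construct, from $Cm$ fresh rows, a guide with
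$$
\sup_{\Sigma\in\Theta}E\|\Gamma-\Sigma\|_F^2\le C(n/m)\,\mathfrak F_n. \tag{18}
$$
Indeed, the remainder in (5) is then at most $Cn^{2-\gamma}\mathfrak F_n/(\eta m^2)\le Cn^{-\gamma/4}\mathfrak R_n^{\rm G}$.

Contract $\mathcal S$ toward its center by a factor $\theta\in(0,1]$, a device used for local entropy by Prasadan and Neykov (2024). This induces a map $\phi_\theta:\Theta\to\Theta$ with
$$
\kappa^{-2}\theta\|t-t'\|_F\le\|\phi_\theta(t)-\phi_\theta(t')\|_F\le\kappa^2\theta\|t-t'\|_F.
$$
In particular, $\Theta$ contains two points at distance of order $\min\{n^{-1/2},\operatorname{diam}(\Theta)\}$. The two-point bound and (1) give
$$
\mathfrak F_n\ge c\min\{1/n,\operatorname{diam}^2(\Theta)\}.
$$
If $\operatorname{diam}^2(\Theta)\le1/n$, any fixed guide in $\Theta$ therefore satisfies (18).

Otherwise, $\epsilon^2:=2\mathfrak F_n+1/n\le C\mathfrak F_n$. Take $\theta=\sqrt{m/n}$. Let $\mathcal N\subset\Theta$ be maximal subject to its images under $\phi_\theta$ being more than $2\epsilon$ apart. Some estimator from $n$ oracle rows has risk at most $\epsilon^2/2$ on $\Theta$, so it identifies each image with probability at least $1/2$. Applying (F) to the images gives (17), because $n\theta^2=m$. By maximality, every $\Sigma\in\Theta$ is within $2\kappa^2\epsilon/\theta$ of $\mathcal N$. Lemma S6 yields (18). □

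### S5. Proof of Theorem 6

Let $R$ be the ranks within the first $n$ rows, and let $\mathbf s=(s_1,\dots,s_m)$ come from the other $2m$ rows. Draw $\Gamma$ from the posterior law of $\Sigma$ given $\mathbf s$, using independent randomness. The chain rule gives
$$
I(\Sigma;U_n)\le I(\Sigma;R,\mathbf s)+I(\Sigma;U_n\mid R,\mathbf s).
$$
The last term is the smallest expected divergence from $\bar\nu_\Sigma^R$ to a law depending only on $(R,\mathbf s)$. By convexity and (2),
$$
I(\Sigma;U_n\mid R,\mathbf s)\le E\,\mathrm{KL}(\bar\nu_\Sigma^R\,\|\,\bar\nu_\Gamma^R)\le Cn^{1-\gamma}E\|\Gamma-\Sigma\|_F^2.
$$

Put $A=\tau(\Gamma)-\tau(\Sigma)$. Given $\mathbf s$, the matrices $\Sigma$ and $\Gamma$ are exchangeable, so
$$
E\|A\|_F^2=2E\langle A,\hat\tau_1-\tau(\Sigma)\rangle.
$$
Compare the law of $\mathbf s$ given $(\Sigma,\Gamma)$ with its law given $\Sigma$. The Gibbs variational principle, Lemma S5 and (15) give, for $0<\lambda\le cm$,
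$$
\frac\lambda2E\|A\|_F^2\le I(\Gamma;\mathbf s\mid\Sigma)+\frac{C\lambda^2}mE\|A\|_F^2.
$$
Also, $I(\Gamma;\mathbf s\mid\Sigma)\le I(\Gamma;\mathbf s,\Sigma)=I(\Gamma;\mathbf s)=I(\Sigma;\mathbf s)$. Taking $\lambda$ to be a small multiple of $m$ and using (15), we get
$$
E\|\Gamma-\Sigma\|_F^2\le CI(\Sigma;\mathbf s)/m.
$$
Since $(R,\mathbf s)$ is a function of $R_{n+2m}$, the theorem follows. □

### S6. Proof of Theorem 2

Let $v_N$ be the sum of the variances of the $N$ standard normal order statistics. Bobkov and Ledoux (2019, Corollary 6.14) show that the normal empirical measure $\mu_N$ satisfies $EW_2^2\{\mu_N,N(0,1)\}\asymp\log\log N/N$, where $W_2$ is the Wasserstein distance. For an independent copy $\mu_N'$, convexity gives
$$
2v_N/N=EW_2^2(\mu_N,\mu_N')\ge EW_2^2\{\mu_N,N(0,1)\}.
$$
We may therefore choose $c_0$ so that $N=\lfloor c_0n\log\log n\rfloor$ satisfies, for large $n$,
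$$
N\ge n,\qquad(N-v_N)/(N-1)\le1-3/n. \tag{19}
$$

*The problem.* Put $\rho=N^{-3}$, $b=N^{10}$ and $G=N^{30}$. There are $G$ groups, each with $b$ left and $b$ right variables, so $p=2N^{40}\le n^{41}$ for large $n$. Independently in each group, one uniformly chosen left–right pair $(J,J')$ has correlation $\rho$. All other correlations are zero.

For each group, an action specifies vectors $x,x'\in\mathbb R^b$, each with sum zero and squared length at most $b$. The group earns $x_Jx'_{J'}$. The loss is $0$ if the average earning over the groups is at least $\rho(1-2/n)$, and $1$ otherwise.

*The best earning in one group.* We treat the two experiments together. Each observes a statistic $O_j$ of every column: either the normalized column of length $k=n$, or the ranks in a column of length $k=N$. Let $E_0$ denote expectation under independence. Let $\Lambda_{jj'}$ be the likelihood ratio of the observed data, against independence, when $(J,J')=(j,j')$. Let $\Pi$ be the centering projection on $\mathbb R^b$.

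The posterior of $(J,J')$ is proportional to $\Lambda$. The largest posterior expected earning is therefore $w=b\|\Pi\Lambda\Pi\|/\sum_{j,j'}\Lambda_{jj'}$. The data have density $b^{-2}\sum_{j,j'}\Lambda_{jj'}$ against independence, so
$$
Ew=b^{-1}E_0\|\Pi\Lambda\Pi\|.
$$

By Mehler's formula, the likelihood ratio of two latent columns is $1+\rho\langle Z_j,Z'_{j'}\rangle$ plus a term with second moment $(1-\rho^2)^{-k}-1-k\rho^2\le CN^2\rho^4$. Put $a_j=E_0(Z_j\mid O_j)$, and define $a'_{j'}$ in the same way. Conditioning on the observations gives
$$
\Lambda_{jj'}=1+\rho\langle a_j,a'_{j'}\rangle+\epsilon_{jj'},\qquad E_0\epsilon_{jj'}^2\le CN^2\rho^4.
$$
Let $\widehat V$ and $\widehat V'$ be the sample covariance matrices, with divisor $b$, of the $a_j$ and the $a'_{j'}$. Bounding the error matrix by its Frobenius norm,
$$
Ew=\rho\,E_0\|\widehat V^{1/2}\widehat V'^{1/2}\|+O(N\rho^2).
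$$
With $V_0=\operatorname{cov}_0(a_j)\preceq I$, we have $E_0\|\widehat V-V_0\|_F^2\le CN^2/b$ and $\|\widehat V^{1/2}-V_0^{1/2}\|\le\|\widehat V-V_0\|^{1/2}$. The same holds for $\widehat V'$. Consequently,
$$
Ew=\rho\{\|V_0\|+O(N^{-2})\}. \tag{20}
$$

For the oracle, $a_j=(E|Z_j|)Z_j/|Z_j|$. Since $\operatorname{var}|Z_j|\le1$, we get $\|V_0\|=(E|Z_j|)^2/n\ge1-1/n$. For ranks, $a_j$ is a uniform permutation of the expected normal order statistics. These have sum zero and sum of squares $N-v_N$. By (19), $\|V_0\|=(N-v_N)/(N-1)\le1-3/n$.

*Averaging over groups.* Given all the data and the action, the $G$ earnings are independent and bounded by $b$ in absolute value. Their conditional means are at most the corresponding values of $w$, with equality for the maximizing action. These values are themselves independent, identically distributed and bounded by $b$.

Since $b/\sqrt G=\rho N^{-2}$, Chebyshev's inequality shows that the average earning is at most $Ew+O_P(\rho N^{-2})$, uniformly over procedures. The maximizing action earns $Ew+O_P(\rho N^{-2})$. As $N^{-2}=o(1/n)$, (20) shows that the oracle exceeds the threshold $\rho(1-2/n)$ with probability tending to one, while every rank procedure falls below it with probability tending to one. □
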